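# How Many Sliding Windows Are Needed for Simultaneous Energy and Information Transfer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sliding window constraint protects an energy harvesting receiver from outage by requiring enough ones in every window of a given length. We determine how much is gained by imposing $k$ such constraints together. The channel is binary and noiseless, the energy demand $B\in(1/2,1)$ is fixed, and the buffer size $E$ tends to infinity. For every fixed $k$ we find the exact order of the smallest capacity gap to the entropy bound $h(B)$. Up to logarithmic factors, it is $E^{-2/3},E^{-1},E^{-5/4},E^{-7/5},E^{-3/2},\ldots$ for $k=1,2,3,4,5,\ldots$. Two windows already outperform all run-length limited, single-window and subblock energy constrained codes for large $E$. However, coming within a constant factor of the gap of the best outage-free code requires polynomially many windows. With $k=\lfloor E^\gamma\rfloor$, where $\gamma>0$ and $1/\gamma$ is not an integer, the ratio of the two gaps tends to exactly $\lceil1/\gamma\rceil^2$.

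## I. Introduction

Consider a receiver that is powered by the on-off signal it decodes. Each one supplies a unit of energy, each symbol consumes $B$ units, and the buffer holds $E$ units. Tandon, Motani and Varshney [1] compared three classes of codes that never exhaust the buffer: run-length limited (RLL), sliding window constrained (SWC), and subblock energy constrained (SEC) codes. For $B>1/2$, they showed that the SWC and SEC capacities tend to $h(B)$ as $E$ grows, while the RLL capacity stops improving.

An SWC code gives two conflicting jobs to one window. The window must be short enough to protect the buffer, and long enough to enforce the average energy demand at little cost in rate. Several windows can share these jobs, and infinitely many describe the set of all outage-free sequences. This paper determines how quickly the capacity improves with their number.

The tradeoff between energy and information was formulated in [2], and constrained codes for it were analyzed in [3], [4]. Skip-sliding windows [5] interpolate between SWC and SEC codes. Later work gave properties of SWC codes and efficient encoders [6], [7]. The window constraints in these papers have a single length. Simultaneous weight bounds at many lengths appear in symbolic dynamics as bounded density shifts [8], [9]. We know of no earlier result relating capacity and buffer size to the number of lengths.

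The two ends of our range have familiar scalings, for which we claim no novelty. The exponent $2/3$ for one window is that of an area-tilted random walk [10]. The inverse-square gap of the best outage-free code parallels that of bounded running digital sum codes [11]. Our outage criterion is a form of the subadditive closure of network calculus [12], and our constructions use digit expansions, as in the postage stamp problem [13]. The sharp converse draws on Kahn's entropy method for height functions [14] and on a Donsker–Varadhan type inequality [15].

Our contributions, all for fixed $B\in(1/2,1)$, are the following.

- We bound the entropy cost of one window and of many well-separated windows (Sec. II).
- We give a necessary and sufficient condition for a list of windows to prevent outage (Sec. III).
- We find the order of the optimal gap as $E\to\infty$, for every fixed $k$ and uniformly for $k\ge\ln\ln E$ (Secs. IV-B and IV-C).
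- For polynomially many windows, we find the leading constant of the gap away from a discrete set of jumps (Sec. IV-D).

## II. Constrained Sequences

Fix $B\in(1/2,1)$, and put
$$\sigma^2=B(1-B),\qquad \lambda=\ln\frac{B}{1-B}>0.$$
Rates are in nats, and $h$ is the binary entropy function. The letters $c,C$ denote positive constants that may change from line to line. These constants, and those implicit in $\asymp$, depend only on $B$ unless stated otherwise.

A *factor* of a sequence is a block of consecutive symbols. The *deficit* of a word of length $T$ and weight $w$ is $BT-w$.

### A. Multi-window sequences

**Definition 1.** A *$k$-window constraint* $\mathcal W$ is a list of at most $k$ integer pairs $(T_j,w_j)$ with $1\le w_j\le T_j$. An infinite binary sequence is *admissible* if, for every $j$, each factor of length $T_j$ has weight at least $w_j$. The *allowance* of window $j$ is $a_j=BT_j-w_j$.

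The capacity of $\mathcal W$ is the exponential growth rate of the number of prefixes of admissible sequences. Its *gap* is $h(B)$ minus its capacity. The case $k=1$ gives the SWC codes of [1], which include the RLL codes studied there.

To *impose allowance $x\ge0$ at length $T$* means to include the pair $(T,\lceil BT-x\rceil)$, omitting it if its weight is not positive.

### B. Stationary processes

By the variational principle [16], every nonempty closed shift-invariant set of binary sequences supports a stationary process whose entropy rate equals its capacity. We take this process to be two-sided.

Let $X$ be stationary, with entropy rate $H$ and mean $B+\delta$, where $\delta\ge0$. Let $P$ be the i.i.d. Bernoulli$(B)$ law, and let $d$ be the relative entropy rate of $X$ with respect to $P$. Since $-\mathbb E\ln P(X_0)=h(B)-\lambda\delta$, the gap of $X$ is
$$h(B)-H=d+\lambda\delta. \tag{1}$$
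For every finite index set $I$, the chain rule gives $H(X_I)\ge|I|H$. Hence
$$D(X_I\,\|\,P)\le |I|\,d. \tag{2}$$

### C. Properties of constrained sequences

For $A,T>0$, define
$$\varphi_A(T)=\begin{cases}\sqrt{T\ln(eA/\sqrt T)},&T\le A^2,\\ A,&T\ge A^2,\end{cases}\qquad f_A(T)=\frac{T}{\varphi_A(T)}.$$
For $T<A^2$, the derivative of $\ln\varphi_A$ with respect to $\ln T$ lies in $[1/4,1/2]$. Thus both functions are nondecreasing, and
$$\min\{\sqrt T,A\}\le\varphi_A(T)\le A,\qquad f_{KA}(K^2T)=Kf_A(T). \tag{3}$$

The first two lemmas show that a gap of order $A^{-2}$ corresponds to allowances of order $\varphi_A(T)$, at all lengths up to order $A^3$. The three lemmas below are proved in the appendices.

**Lemma 1.** There is $c_0>0$ such that the following holds for large $A$. Suppose $X$ has $\delta\ge0$ and gap at most $A^{-2}$. Then every window of length $T\le c_0A^3$ satisfied by $X$ has allowance $a\ge c\,\varphi_A(T)$.

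**Lemma 2.** For every $\varepsilon>0$ there is $C_\varepsilon\ge3$ such that the following holds for large $A$ and all $0\le\delta\le A^{-2}$. Consider the sequences in which every factor, of every length $T$, has deficit at most
$$\min\{C_\varepsilon\varphi_A(T),\ A-\delta T\}.$$
Their capacity is at least $h(B)-\lambda\delta-(\pi^2\sigma^2/2+\varepsilon)A^{-2}$.

The third lemma is the main step toward sharp constants. It shows that many separated windows of allowance $a$ cost as much as confining the running sum to a strip of width $a$, whatever the arithmetic structure of their lengths.

**Lemma 3.** Consider a sequence of stationary processes $X$ with $\delta\ge0$, numbers $a\to\infty$, positive integers $\ell$, and finite sets $\mathcal T$ of positive integers. Suppose that:

1. every factor of $X$ with length in $\mathcal T$ has deficit at most $a$;
2. $|\mathcal T|\to\infty$, and distinct elements of $\mathcal T$ differ by at least $\ell$;
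3. $a^2\ln(\ell+1)=o(\ell)$ and $\delta\max\mathcal T=o(a)$.

Then $d\ge(1-o(1))\,\pi^2\sigma^2/(2a^2)$.

## III. Avoiding Energy Outage

As in [1], the buffer starts full. A symbol $x$ changes its level from $y$ to $\min\{y+x-B,E\}$, and an outage occurs if $y+x-B<0$.

By induction, until the first outage, the energy missing from the buffer equals the largest deficit of a possibly empty suffix of the received word. So a sequence avoids outage exactly when all its factors have deficit at most $E$. In particular, a stationary outage-free process has $\delta\ge0$. We call $\mathcal W$ *outage-free* if all its admissible sequences avoid outage.

**Definition 2.** A *cover* of an integer $n$ is a vector $(n_j)$ of nonnegative integers, one for each window. Its length is $t=\sum_jn_jT_j$, and its cost is
$$\sum_j n_ja_j+B(n-t)^++(1-B)(t-n)^+. \tag{4}$$

**Theorem 1.** A constraint $\mathcal W$ is outage-free if and only if every $n\ge0$ has a cover of cost at most $E$.

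*Proof.* Let $v(n)$ be the maximum of $\sum_jn_jw_j-(t-n)^+$ over all covers. The maximum exists because these values are integers not exceeding $n$. Rearranging (4) shows that the least cost is $Bn-v(n)$.

For necessity, observe that
$$v(0)=0,\qquad v(n+1)-v(n)\in\{0,1\},\qquad v(n+T_j)\ge v(n)+w_j.$$
Thus $x_n=v(n)-v(n-1)$ is an admissible sequence. Its prefix of length $n$ has deficit $Bn-v(n)$.

For sufficiency, any $t$ consecutive symbols of an admissible sequence have weight at least $\sum_jn_jw_j$. Changing the length from $t$ to $n$ removes at most $(t-n)^+$ ones. Hence every factor of length $n$ has weight at least $v(n)$. ∎

## IV. Outage-Constrained Capacity

Let $\Delta_k(E)$ be the infimum of the gaps of outage-free $k$-window constraints. The corresponding outage-constrained capacity is $h(B)-\Delta_k(E)$. Let $\Delta_*(E)$ be the gap of the set of all outage-free sequences, so that
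$$\Delta_1\ge\Delta_2\ge\cdots\ge\Delta_*.$$
Throughout this section, $E$ is large and $L=\ln E$.

**Proposition 1.** $\Delta_*(E)=(1+o(1))\,\pi^2\sigma^2/(2E^2)$.

*Proof.* Lemma 2 with $A=E$ and $\delta=0$ gives the upper bound. By (1), a process attaining $\Delta_*$ therefore has $\delta=O(E^{-2})$. Apply Lemma 3 to it with $a=E$, $\ell=\lceil E^2L^2\rceil$ and $\mathcal T=\{\ell,2\ell,\ldots,\lfloor L\rfloor\ell\}$. ∎

### A. Constructions and converse bounds

An energy budget $b$ pays for about $b/\varphi_A(T)$ copies of a window of length $T$. This suggests the recursion
$$\tau_1(b,A)=b,\qquad \tau_{j+1}(b,A)=b\,f_A(\tau_j(b,A)).$$
Each $\tau_j$ increases with $b$. By (3) and induction,
$$\tau_j(Kb,KA)\le K^2\tau_j(b,A)\qquad(K\ge1). \tag{5}$$
Write $C_1$ for the constant of Lemma 2 at $\varepsilon=1$.

**Proposition 2.** Let $A$ be large, with $A\le E$.

(a) If $\tau_k(E/(C_1k),A)\ge A^3$, then $\Delta_k\le CA^{-2}$.

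(b) Fix $\varepsilon>0$, and let $0<\delta\le A^{-2}$. Let $G\le A^2$ be a power of two, and let $g\ge2$ and $r\ge1$ be integers. Suppose that
$$g^rG\ge A/\delta,\qquad rA+6C_\varepsilon\varphi_A(G)\le E,\qquad k\ge3L+rg.$$
Then $\Delta_k\le\lambda\delta+(\pi^2\sigma^2/2+\varepsilon)A^{-2}$.

*Proof.* (a) Set
$$T_1=\lceil E/k\rceil,\qquad T_{j+1}=T_j\left(1+\left\lfloor\frac{E}{kC_1\varphi_A(T_j)}\right\rfloor\right).$$
Impose allowance $C_1\varphi_A(T_j)$ at $T_j$ for $j<k$, and allowance zero at $T_k$.

Split any factor according to the mixed-radix expansion of its length in $T_1,\ldots,T_k$. For each $j<k$, the pieces of length $T_j$ have total deficit at most $E/k$. The remainder also has deficit at most $E/k$. Hence the constraint is outage-free.

By induction, $T_k\ge\tau_k(E/(C_1k),A)\ge A^3$. So all sequences of Lemma 2 with $\delta=A^{-2}$ are admissible.

(b) Impose the following allowances:

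- $C_\varepsilon\varphi_A(2^i)$ at every power of two $2^i<G$;
- $A$ at every length $jg^iG$ with $1\le j<g$ and $0\le i<r$;
- zero at length $g^rG$.

There are at most $3L+rg$ windows, and all sequences of Lemma 2 satisfy them. Any length is a sum of distinct lengths of the first kind, at most $r$ lengths of the second kind, and copies of the last. The allowances of the first kind sum to at most
$$C_\varepsilon\varphi_A(G)\sum_{i\ge1}2^{-i/4}<6C_\varepsilon\varphi_A(G).$$
Thus every factor has deficit at most $E$. ∎

**Proposition 3.** Let $\mathcal W$ be an outage-free $k$-window constraint with gap at most $A^{-2}$, where $A^3\ge4E/(c_0(1-B))$. Call a window *usable* if its length is at most $c_0A^3$.

(a) At most $k-1$ windows are usable. Every integer $0\le n\le c_0A^3/4$ has a cover of cost at most $E$ consisting of usable windows.

(b) For $b\ge A$, we have $\tau_k(Cb,A)\ge c\,e^{-E/b}A^3$.

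(c) For $b\ge1$, we have $CbA\,(1-e^{-cA/b})^{-k}\ge e^{-E/b}A^3$.

*Proof.* Choose a stationary process attaining the capacity. By Lemma 1, usable windows have $a_j\ge c\varphi_A(T_j)>0$. Since $a_j\le T_j$, they also have $f_A(T_j)\ge c$.

(a) If all windows were usable, the least cost of covering $n$ would grow linearly in $n$, contrary to Theorem 1.

Taking expectations in a window constraint gives $a_j\ge-\delta T_j$. A cover of cost at most $E$ therefore satisfies $(1-B)(t-n)-\delta t\le E$. By (1), $\delta\le(1-B)/2$, so
$$t\le2n+\frac{2E}{1-B}\le c_0A^3.$$
Every window in the cover is thus usable.

(b) Sort the usable windows by length. For $n\in\mathbb Z$, let $F_j(n)$ be the least cost of a cover using only the first $j-1$ of them. For $b\ge1$, put
$$V_j=\sum_{n\in\mathbb Z}e^{-F_j(n)/b},$$
keeping $V_j$ constant once the usable windows are exhausted. Then $V_1\le Cb$, and (a) gives
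$$V_k\ge c\,e^{-E/b}A^3. \tag{6}$$

We bound the effect of window $j$ in two ways. First, $F_{j+1}(n)=\min_{i\ge0}\{ia_j+F_j(n-iT_j)\}$, so
$$V_{j+1}\le\frac{V_j}{1-e^{-a_j/b}}\le V_j\left(1+\frac b{a_j}\right). \tag{7}$$
Second, each of the first $j$ windows costs at least $c/f_A(T_j)$ per unit length, as does the mismatch $|n-t|$. Thus $F_{j+1}(n)\ge c|n|/f_A(T_j)$, and
$$V_{j+1}\le Cb\,f_A(T_j). \tag{8}$$

Use (7) when $T_j\ge V_j$, and (8) otherwise. In both cases $V_{j+1}\le V_j+Cbf_A(V_j)$. If $b\ge A$, then $V_j\le bf_A(V_j)$ by (3). Induction gives $V_k\le\tau_k(Cb,A)$, and (6) completes the argument.

(c) By (8), the value of $V$ after all windows of length at most $A^2$ is at most $CbA$. By (7), each later window multiplies it by at most $(1-e^{-cA/b})^{-1}$. Now use (6). ∎

### B. A fixed number of windows

For $k\ge1$, let $m$ be the least positive integer with $2^m+m-1\ge k$. Put
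$$\theta=2^{1-m},\qquad \nu=k-m+3,\qquad \alpha_k=2-\frac{2(1+\theta)}{\nu}.$$
Call $k$ *exceptional* if $m\ge2$ and $k=2^m+m-1$. The exceptional values are $5,10,19,\ldots$.

**Theorem 2.** Fix $B\in(1/2,1)$ and $k\ge1$. As $E\to\infty$, with constants depending on $B$ and $k$,
$$\Delta_k(E)\asymp\begin{cases}E^{-\alpha_k}L^{2(1-\theta)/\nu},&k\text{ not exceptional},\\[1mm] E^{-\alpha_k}\bigl(L^{1-\theta}\ln L\bigr)^{1/(\nu-1)},&k\text{ exceptional}.\end{cases}$$

*Proof.* Define $A$ so that $A^{-2}$ equals the stated expression. We first show that
$$\tau_k(E,A)\asymp A^3. \tag{9}$$
Let $t_j=E^{2-2^{1-j}}L^{-(1-2^{1-j})}$. Then $t_1=E$ and $t_{j+1}=E\sqrt{t_j/L}$.

The choice of $m$ gives $2^{m-1}+1<\nu\le2^m+2$, which is equivalent to
$$2-2\theta<\alpha_k\le2-\theta.$$
By the first inequality, $A^2/t_j$ exceeds a positive power of $E$ for every $j<m$. So $f_A(t_j)\asymp\sqrt{t_j/L}$ for these $j$, and $\tau_m\asymp t_m$.

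Suppose $k$ is not exceptional. Then $t_m\ge A^2$, because either the second inequality is strict, or $k=2$ and $t_1=A^2=E$. Each remaining step multiplies $\tau_j$ by a quantity of order $E/A$. Since $(E/A)^\nu=E^3/t_m$,
$$\tau_k\asymp t_m(E/A)^{k-m}=A^3.$$

Suppose $k$ is exceptional. Then $\nu=2^m+2$, $\alpha_k=2-\theta$, and $\ln(A^2/t_m)\asymp\ln L$. Hence
$$\tau_{m+1}\asymp t':=E\sqrt{t_m/\ln L}\ge A^2.$$
Now $(E/A)^{\nu-1}=E^3/t'$, so $\tau_k\asymp t'(E/A)^{k-m-1}=A^3$. This proves (9).

Let $K$ be a large constant. By (5) and (9),
$$\tau_k\bigl(E/(C_1k),A/K\bigr)\ge K^{-2}\tau_k(E,A)\ge(A/K)^3.$$
Proposition 2(a) gives the upper bound.

Conversely, suppose an outage-free constraint has gap at most $(KA)^{-2}$. Since $A^3\ge cE$ and $A=o(E)$, Proposition 3(b) applies with $KA$ in place of $A$ and $b=E$. It yields
$$cK^3A^3\le\tau_k(KE,KA)\le K^2\tau_k(E,A).$$
For large $K$, this contradicts (9). ∎

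### C. A growing number of windows

**Theorem 3.** Fix $B\in(1/2,1)$. For large $E$, the following bounds hold with constants independent of $k$.

(a) If $1\le k\le L$, then
$$c\,k^2E^{-\alpha_k}\le\Delta_k(E)\le C\,k^2E^{-\alpha_k}L^{4/k}.$$
In particular, $\Delta_k\asymp k^2E^{-\alpha_k}$ for $\ln L\le k\le L$.

(b) If $k\ge L$, then
$$\Delta_k(E)\asymp\frac1{E^2}\left(1+\frac{L}{\ln(1+k/L)}\right)^2.$$

*Proof.* Put $\beta=(1+\theta)/\nu$, so that $\alpha_k=2-2\beta$. The quantity $(1+2^{1-j})/(k-j+3)$ decreases from $j$ to $j+1$ exactly when $k>2^j+j-1$. Therefore
$$\beta=\min_{1\le j\le k}\frac{1+2^{1-j}}{k-j+3},\qquad \frac1{k+2}\le\beta\le\frac2{k+2}. \tag{10}$$

*Upper bound in (a).* Take $b=E/(C_1k)$, and define $A$ by $(b/A)^\nu=b^{1+\theta}L^{1-\theta}$. Then $A\le b$, and $A\to\infty$ uniformly in $k$. For $T\ge1$, we have $f_A(T)\ge\max\{\sqrt{T/L},T/A\}$. Use the first bound for $m-1$ steps and the second thereafter:
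$$\tau_k(b,A)\ge b^{2-\theta}L^{-(1-\theta)}(b/A)^{k-m}=A^3.$$
Proposition 2(a) and the inequality $\nu\ge k/2$ give the claim.

*Upper bound in (b).* For $k\le64L$, use (a) at $\lfloor L\rfloor$ and monotonicity. Otherwise put
$$g=\lceil\sqrt{k/L}\rceil,\qquad r=\lceil L/\ln g\rceil,\qquad A=\frac{E}{r+6C_1}.$$
Then $r\le L$, $3L+rg\le k$, and $g^r\ge E\ge2A$. Apply Proposition 2(b) with $\varepsilon=1$, $\delta=A^{-2}$ and $G\in(A^2/2,A^2]$.

*Lower bound for $k\le\eta L$.* Here $\eta\in(0,1/2)$ is a small constant to be chosen. Take an outage-free constraint with gap $\Delta$, and set $b=E/k$ and $A=\min\{\Delta^{-1/2},b\}$. If $A$ is too small for Proposition 3, then $\Delta\ge cE^{-2/3}$, which implies the claim by (10).

Otherwise let $b'=Cb\ge A$ be as in Proposition 3(b). Let $j\le k$ be the first index with $\tau_j(b',A)\ge A^2$, taking $j=k$ if there is none. By (3),
$$ce^{-k}A^3\le\tau_k(b',A)\le(b')^{2-2^{1-j}}(b'/A)^{k-j}.$$
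We may take $c\le1$, and $ce^{-k}b'\ge1$ for large $E$. Rearranging and using (10) gives
$$b'/A\ge(ce^{-k}b')^\beta\ge c'E^\beta.$$
Since $E^\beta\ge e^{1/(3\eta)}$, a sufficiently small $\eta$ forces $A<b$. Thus $\Delta=A^{-2}\ge ck^2E^{-\alpha_k}$.

*Lower bound for $k\ge\eta L$.* Put $A=\Delta^{-1/2}$. We claim that
$$A\le C\,\frac EL\ln(1+k/L). \tag{11}$$
This is immediate if $A<E/L^2$. Otherwise, Proposition 3(c) with $b=2E/L$ gives
$$\exp\left(\frac{k}{e^{cA/b}-1}\right)\ge(1-e^{-cA/b})^{-k}\ge E^{1/3}.$$
Hence $cA/b\le\ln(1+3k/L)$, which proves (11).

For $\eta L\le k\le L$, (10) shows that $E^\beta$ is bounded, so (11) completes (a). Together with Proposition 1, it also completes (b). ∎

### D. Comparing outage-constrained capacities

By Theorem 3, $\Delta_k=O(\Delta_*)$ if and only if $\liminf\ln k/\ln E>0$. In this range, the ratio of the gaps forms a staircase whose levels are the perfect squares.

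**Theorem 4.** Fix $B\in(1/2,1)$ and an integer $r\ge1$. Suppose that $k=k(E)$ satisfies
$$k^{r-1}\le E/L^4\qquad\text{and}\qquad k^r\ge EL^4.$$
Then
$$\lim_{E\to\infty}\frac{\Delta_k(E)}{\Delta_*(E)}=r^2.$$
In particular, if $\gamma>0$ and $1/\gamma$ is not an integer, the limit for $k=\lfloor E^\gamma\rfloor$ is $\lceil1/\gamma\rceil^2$.

*Proof.* For achievability, fix $\varepsilon\in(0,1)$ and apply Proposition 2(b) with
$$A=\frac{(1-\varepsilon)E}{r},\quad \delta=\frac1{A^2L},\quad G\in\left(\frac{A^2}{2L},\frac{A^2}{L}\right],\quad g=\left\lceil(2EL^2)^{1/r}\right\rceil.$$
Its conditions hold for large $E$, because $\varphi_A(G)=o(A)$ and $3L+rg=o(k)$. Letting $\varepsilon\to0$ gives $\limsup E^2\Delta_k\le r^2\pi^2\sigma^2/2$.

For the converse, it suffices to consider a sequence of outage-free constraints with gaps $O(E^{-2})$. In the rest of the proof, constants may depend on $r$. Apply Proposition 3(a) with $A\asymp E$. Each integer $0\le n\le E^3/L$ has a cover whose allowances are positive and sum to at most $E$, and whose length is $n+O(E)$. Every window in such a cover has length at most $2E^3/L$.

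Call a window *tight* if its length is at most $2E^3/L$ and its allowance is at most $E/r$. Let $\ell=\lceil E^2L^2\rceil$. Choose a maximal set $\mathcal T$ of tight window lengths with pairwise distances at least $\ell$.

Counting windows with multiplicity, each of these covers has three properties.

- Its windows of length at most $A^2$ have total length at most $CEf_A(A^2)=O(E^2)$, by Lemma 1.
- It has at most $q=O(1)$ longer windows, since each has allowance at least $cA$.
- It has at most $r-1$ windows that are not tight.

Each tight length is within $\ell$ of an element of $\mathcal T$. Hence every $n\le E^3/L$ lies within $O(\ell)$ of one of at most $(k+1)^{r-1}(|\mathcal T|+1)^q$ numbers. It follows that
$$(|\mathcal T|+1)^q\ge\frac{cE^3}{L\ell(k+1)^{r-1}}\ge cL.$$
Thus $|\mathcal T|\to\infty$.

By (1), a process attaining the capacity has $\delta\max\mathcal T=O(E/L)$. Lemma 3 with $a=E/r$ shows that its gap is at least $(1-o(1))r^2\pi^2\sigma^2/(2E^2)$. Proposition 1 finishes the proof. ∎

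We now compare with the three classes in [1].

**Corollary 1.** Fix $B\in(1/2,1)$. For large $E$, some outage-free two-window constraint has higher capacity than every outage-free RLL, SWC and SEC code of [1].

*Proof.* Theorem 2 gives $\Delta_2\asymp E^{-1}$. The RLL and SWC gaps are at least $\Delta_1\asymp E^{-2/3}$.

An outage-free SEC code with subblock length $N$ and minimum weight $w$ has $w\ge BN$ and $N-w\le E/(2B)$ [1, Thm. 4]. The sum $\sum_{i\ge w}\binom Ni$ is strictly less than $e^{Nh(B)}$. It is also at most $CN^{-1/2}e^{Nh(B)}$, by Stirling's formula and the geometric decay of its terms. So the gap is at least $c\ln(N+1)/N$.

If $N\le E/\sigma^2$, this is at least $cL/E$. Otherwise $w/N\ge(1+B)/2$, and the gap is bounded away from zero. ∎

## V. Numerical Results

The first cases of Theorem 2 are as follows.

| Windows $k$ | Order of $\Delta_k(E)$ |
|---|---|
| 1 | $E^{-2/3}$ |
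| 2 | $E^{-1}$ |
| 3 | $E^{-5/4}(\ln E)^{1/4}$ |
| 4 | $E^{-7/5}(\ln E)^{1/5}$ |
| 5 | $E^{-3/2}(\ln E)^{1/10}(\ln\ln E)^{1/5}$ |
| 6 | $E^{-19/12}(\ln E)^{1/4}$ |

By Theorem 4, the limiting ratio $\Delta_k/\Delta_*$ is $9$ for $k=\lfloor E^{0.4}\rfloor$. It is $4$ for both $\lfloor E^{0.51}\rfloor$ and $\lfloor E^{0.99}\rfloor$, and it is $1$ for $\lfloor E^{1.01}\rfloor$.

A second window can also help with a small buffer. Let $B=0.6$ and $0.8\le E<1.2$. By [1], the best RLL and SWC codes have capacity about $0.551$ bits, and the SEC capacity is zero.

Now impose $(2,1)$ and $(5,3)$ together. Factors of lengths $1,\ldots,5$ have deficits at most $0.6,\ 0.2,\ 0.8,\ 0.4,\ 0$, so the constraint is outage-free. Successive zeros are at distance at least two, and no two successive distances both equal two. The capacity is therefore $-\log_2z$ bits, where $z\in(0,1)$ solves
$$\frac{z^3(1+z^2)}{1-z}=1.$$
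This is about $0.651$ bits, a gain of 18%.

## VI. Reflections

Each additional window improves the exponent of the capacity gap, but no fixed number attains the exponent two. To reach a gap of order $E^{-2}$, the windows must cover all lengths up to order $E^3$, to an accuracy of about $E^2$. The buffer pays for only a bounded number of long windows in each cover. If $r$ of them are needed, many windows must have allowance at most $E/r$, and the gap grows by the factor $r^2$.

We have not determined the leading constants for fixed $k$, or the behavior at the jumps of Theorem 4. When $k\to\infty$ more slowly than $\ln\ln E$, our bounds differ by a factor $(\ln E)^{o(1)}$. The converses use $\lambda>0$, so demands $B\le1/2$ require a separate analysis.

## Appendix A: Proof of Lemma 1

Let the window be $(T,w)$. By (2),
$$TA^{-2}\ge-\ln P(\text{weight}\ge w)\ge P(\text{weight}<w), \tag{12}$$
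where the weight is that of $T$ symbols. The last probability is at least $(1-B)^T$, so $T\ge c\ln A$.

Put $G_n=\sum_{i=n+1}^{n+T}X_i-w$. This variable is nonnegative and has mean $g=a+\delta T$. For $s=\min\{T,\lfloor A^2\rfloor\}$,
$$G_s-G_0=\sum_{i=T+1}^{T+s}X_i-\sum_{i=1}^{s}X_i.$$
By Markov's inequality, the event $|G_s-G_0|\le4g$ has probability at least $1/2$. Under $P$, the two sums are independent binomials, so the event has probability at most $C(g+1)/\sqrt s$. Data processing and (2) give
$$2\ge2sd\ge\frac12\ln\frac{\sqrt s}{C(g+1)}-\ln2.$$
Thus $a+\delta T+1\ge c\sqrt s$.

By (1), $\delta T\le1/\lambda$ if $T\le A^2$, and $\delta T\le c_0A/\lambda$ in all cases. Since $s\to\infty$ with $A$, a sufficiently small $c_0$ yields
$$a\ge c\min\{\sqrt T,A\}. \tag{13}$$
This proves the lemma for $T\ge A^2$.

Now let $T<A^2$. If $a>BT/2$, the claim follows from $T\ge c\ln A$. Otherwise, use the standard estimate
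$$P(\text{weight}=j)\ge(2T)^{-1/2}e^{-TD(j/T\|B)}\ge(2T)^{-1/2}e^{-(j-BT)^2/(\sigma^2T)}.$$
Sum it over the $\lfloor\sqrt T\rfloor$ integers just below $w$. Then (12) gives $\ln(A^2/T)\le C+Ca^2/T$. Together with (13), this gives $a\ge c\varphi_A(T)$. ∎

## Appendix B: Proof of Lemma 2

Let $p=B+\delta$, and let $Z_t$ be the centered partial sums of i.i.d. Bernoulli$(p)$ symbols. Fix a large $s\ge1$, and put
$$N=\lceil sA^2\rceil,\qquad q=\tfrac18e^{-\pi^2\sigma^2s/2}.$$

Brownian motion of variance $\sigma^2$, killed on leaving $(0,1)$, has transition density
$$2\sum_{n\ge1}e^{-n^2\pi^2\sigma^2s/2}\sin(n\pi x)\sin(n\pi y).$$
For large $s$, from any $x\in[1/3,2/3]$, it therefore survives and ends in $(1/3,2/3)$ with probability at least $3q$.

By Donsker's invariance principle, for large $A$ and every $z\in[A/3,2A/3]$, the following event has probability at least $2q$:
$$z+Z_t\in[0,A]\ \text{ for all }t\le N,\qquad z+Z_N\in[A/3,2A/3]. \tag{14}$$
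Uniformity in $z$ and $\delta$ follows by passing to subsequences on which $z/A$ converges, since $p\to B$.

Next we control short factors. For each $i\ge0$ with $2^i\le2A^2$, put
$$y_i=2N/2^i\ge1,\qquad x_i^2=2^i\bigl(\ln(8/q)+2\ln y_i\bigr).$$
There are at most $2y_i$ intervals $[j2^i,(j+2)2^i]$ with $0\le j\le N/2^i$. Hoeffding's maximal inequality [17] states that
$$\Pr\Bigl\{\max_{t\le n}|Z_t|>x\Bigr\}\le2e^{-2x^2/n}.$$
Hence the probability that $Z$ oscillates by more than $2x_i$ on one of these intervals, for some $i$, is at most $\sum_iq/(2y_i)\le q$.

An interval of length $T\le A^2$ in $[0,N]$ lies in one of them with $T\le2^i<2T$. So, with probability at least $q$, a block satisfies (14) and has all increments over lengths $T\le A^2$ bounded by $C(s)\varphi_A(T)$.

Concatenate such blocks, starting each from the endpoint of the previous one. A factor of length $T\le A^2$ meets at most two blocks, so its deficit is at most $2C(s)\varphi_A(T)$. The whole walk stays in $[0,A]$, so every factor of length $T$ has deficit at most $A-\delta T$.

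The concatenations of $n$ blocks have total probability at least $q^n$, and each has probability at most $e^{-nNh(p)+O(A)}$. Their growth rate is therefore at least
$$h(p)+\frac{\ln q}{N}\ge h(B)-\lambda\delta-O(A^{-4})-\left(\frac{\pi^2\sigma^2}{2}+\frac{\ln8}{s}\right)A^{-2}.$$
Choosing $s$ large in terms of $\varepsilon$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

We reveal a sparse random part of the sequence. We show that this confines the unrevealed running sum to an interval of average width about $a$, and then bound the entropy cost of that confinement.

For a probability mass function $\mu$ on $\mathbb Z$, define
$$J(\mu)=\sum_s\left(\sqrt{\mu(s+1)}-\sqrt{\mu(s)}\right)^2.$$

**Step 1: Divergence controls $J$.** Let $Q$ be a law on binary words of length $\ell$ and fixed weight. Let $\mu_n$ be the law of the weight $S_n$ of the first $n$ symbols. We claim that
$$D(Q\,\|\,P)\ge\frac{\sigma^2}{2}\sum_{n=1}^{\ell}J(\mu_n). \tag{15}$$

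Let $d_n$ be the conditional divergence of symbol $n+1$ from Bernoulli$(B)$, given $S_n$. The chain rule and convexity give $D(Q\|P)\ge\sum_{n=0}^{\ell-1}d_n$.

Let $\rho$ be the joint law of $(S_n,S_{n+1})$, and let $K$ be the transition kernel of the Bernoulli$(B)$ walk. The log-sum and Cauchy–Schwarz inequalities give
$$\begin{aligned}
d_n+\tfrac12\bigl(H(S_{n+1})-H(S_n)\bigr)
&=\sum_{s,s'}\rho(s,s')\ln\frac{\rho(s,s')}{\sqrt{\mu_n(s)}\,K(s,s')\sqrt{\mu_{n+1}(s')}}\\
&\ge-\ln\|\sqrt{\mu_n}\,K\|_2\\
&=-\tfrac12\ln\bigl(1-\sigma^2J(\mu_n)\bigr)\ \ge\ \tfrac12\sigma^2J(\mu_n).
\end{aligned}$$
Sum over $0\le n<\ell$. Since $\mu_0$ and $\mu_\ell$ are point masses, the entropy terms cancel and $J(\mu_0)=J(\mu_\ell)$. This proves (15).

**Step 2: Confinement forces $J$ to be large.** Suppose $\mu$ gives mass at least $1-\zeta$ to a real interval $I$ of length $u$. Then, for every $v>0$,
$$\sqrt{J(\mu)}\ge2\sqrt{1-\zeta}\,\sin\frac{\pi}{2(u+2v+2)}-\frac{\sqrt{2\zeta}}{v}. \tag{16}$$

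To see this, let $\chi$ equal one on $I$ and decrease linearly to zero at distance $v$ from $I$. The function $\psi=\chi\sqrt\mu$ has norm at least $\sqrt{1-\zeta}$ and is supported on at most $u+2v+1$ consecutive integers. The least Dirichlet eigenvalue of a path with $n$ vertices is $4\sin^2(\pi/(2n+2))$. So $\|\nabla\psi\|_2$ is at least the first term on the right of (16).

On an edge inside $I$, we have $\nabla\psi=\nabla\sqrt\mu$. On an edge with an endpoint $s\notin I$, we have $|\nabla\psi|\le|\nabla\sqrt\mu|+\sqrt{\mu(s)}/v$. Hence $\|\nabla\psi\|_2\le\sqrt{J(\mu)}+\sqrt{2\zeta}/v$, which proves (16).

**Step 3: Revealing part of the sequence.** Put $M=|\mathcal T|$ and $\varepsilon=M^{-1/3}$. Let $\mathbf X_j$ be the block of $X$ on $(j\ell,(j+1)\ell]$. Mark the blocks independently with probability $\varepsilon$, independently of $X$.

Let $\Phi_j$ record the mark and weight of block $j$, together with its contents if it is marked. Let $\mathcal F$ be generated by all the $\Phi_j$. The chain rule gives
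$$n\bigl(\ell H+h(\varepsilon)\bigr)\le H(\mathbf X_1^n,\Phi_1^n)\le nH(\Phi_0)+\sum_{j=1}^nH(\mathbf X_j\mid\Phi_1^n).$$
As $n\to\infty$, the average of the conditional entropies tends to $H(\mathbf X_0\mid\mathcal F)$, by stationarity and martingale convergence. Also $H(\mathbf X_0)\le\ell(H+d)$, so
$$H(\Phi_0)\le h(\varepsilon)+\varepsilon\ell(H+d)+\ln(\ell+1).$$
It follows that
$$H(\mathbf X_0\mid\mathcal F)\ge\ell H-\varepsilon\ell(H+d)-\ln(\ell+1).$$

Let $\mathcal U$ be the event that block zero is unmarked, and let $Q$ be the conditional law of that block given $\mathcal F$. Then
$$\mathbb E\bigl[\mathbf 1_{\mathcal U}D(Q\|P)\bigr]=(1-\varepsilon)\ell(H+d)-H(\mathbf X_0\mid\mathcal F)\le\ell d+\ln(\ell+1).$$

Let $S_n$ be the two-sided partial sums of $X$, with $S_0=0$. Let $\mu_n$ now denote the conditional law of $S_n$ given $\mathcal F$. Write $\overline{\mathbb E}$ and $\overline{\Pr}$ for expectation and probability with $n$ also chosen uniformly from $\{1,\ldots,\ell\}$. By (15),
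$$\frac{\sigma^2}{2}\,\overline{\mathbb E}\bigl[\mathbf 1_{\mathcal U}J(\mu_n)\bigr]\le d+\frac{\ln(\ell+1)}{\ell}=d+o(a^{-2}). \tag{17}$$

**Step 4: The revealed symbols confine the rest.** Put $Z_n=S_n-Bn$. If $n$ lies in a marked block, then $\mathcal F$ determines $Z_n$. Define
$$U_n=\max\{Z_{n-T}:T\in\mathcal T,\ n-T\text{ lies in a marked block}\}.$$
If this set is empty, put $U_n=\min_{T\in\mathcal T}Z_{n-T}$ instead. In either case, the window constraints give $Z_n\ge U_n-a$.

Fix $n$, and let $G_T=Z_n-Z_{n-T}+a\ge0$. Its mean is $a+\delta T$, which is eventually at most $2a$. Given $X$, sort these values as $G_{(1)}\le\cdots\le G_{(M)}$, breaking ties by $T$. Let $R$ be the first rank whose position $n-T$ is marked, with $R=M$ if there is none. Then $U_n=Z_n+a-G_{(R)}$.

The positions $n-T$ lie in distinct blocks. So $R$ is a truncated geometric variable independent of $X$, and $\mathbb E[R(R-1)]\le2/\varepsilon^2$. Moreover,
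$$\sum_{T}(Z_{n-T}-U_n)^+\le(R-1)G_{(R)}\le\frac{R-1}{M-R+1}\sum_TG_T\le\frac{R(R-1)}M\sum_TG_T.$$
The expectation of the left side is therefore at most $4aM^{2/3}$.

The joint law of the symbols and marks is invariant under shifts by $\ell$. Averaging over $n$ and $T$, and then shifting $n$, we find $T_0\in\mathcal T$ such that
$$\overline{\mathbb E}(Z_n-U_{n+T_0})^+\le4aM^{-1/3}=o(a).$$

Set
$$Y_n=Z_n-U_n+a\ge0,\qquad W_n=U_{n+T_0}-U_n+a.$$
The preceding bound says that $\overline{\mathbb E}(Y_n-W_n)^+=o(a)$. The law of $U_n-Z_n$ is periodic in $n$ with period $\ell$, so $\overline{\mathbb E}W_n=a+\delta T_0$. The negative part of $W_n$ is at most $(Y_n-W_n)^+$. Consequently,
$$\overline{\mathbb E}W_n^+=(1+o(1))a. \tag{18}$$

**Step 5: Conclusion.** Choose $\eta\to0$ slowly enough that $\eta a\to\infty$ and $\overline{\mathbb E}(Y_n-W_n)^+\le\eta^6a$. Let $\Omega$ be the event that:

- block zero is unmarked;
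- the sets defining $U_n$ and $U_{n+T_0}$ are nonempty;
- $\Pr\{Y_n>W_n^++\eta a\mid\mathcal F\}\le\eta^4$.

Two applications of Markov's inequality give
$$\overline{\Pr}(\Omega)\ge1-\varepsilon-2(1-\varepsilon)^M-\eta=1-o(1).$$

On $\Omega$, both $W_n$ and $S_n-Y_n$ are determined by $\mathcal F$. Thus $\mu_n$ gives mass at least $1-\eta^4$ to an interval of length $W_n^++\eta a$. By (16) with $v=\eta a$, uniformly on $\Omega$,
$$\sqrt{J(\mu_n)}\ge\frac{(1-o(1))\pi}{W_n^++4\eta a}-\frac{\sqrt2\,\eta}{a}.$$
By Cauchy–Schwarz and (18),
$$\overline{\mathbb E}\left[\frac{\mathbf 1_\Omega}{W_n^++4\eta a}\right]\ge\frac{\overline{\Pr}(\Omega)^2}{\overline{\mathbb E}W_n^++4\eta a}=\frac{1-o(1)}a.$$
Therefore
$$\overline{\mathbb E}\bigl[\mathbf 1_{\mathcal U}J(\mu_n)\bigr]\ge\Bigl(\overline{\mathbb E}\bigl[\mathbf 1_\Omega\sqrt{J(\mu_n)}\bigr]\Bigr)^2\ge(1-o(1))\frac{\pi^2}{a^2}.$$
Substituting this in (17) proves the lemma. ∎
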